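\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The exact worst-case growth factor of Aasen's algorithm in dimensions six and seven}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aasen's algorithm reduces a symmetric matrix to tridiagonal form by a congruence with multipliers of modulus at most one. Feng and Lu bounded its growth factor by $2^{n-1}$ and showed that this bound stops being tight at $n=6$, where they gave an example with growth $24$. In this note we find the sharp constants in the first two open dimensions. For real matrices in exact arithmetic, the supremum of the growth factor is $16+8\sqrt3=29.856\ldots$ for $n=6$ and $8+32\sqrt2=53.254\ldots$ for $n=7$. If a zero pivot column is given zero multipliers, as is usual, then no matrix attains the supremum for $4\leqslant n\leqslant7$. The proofs use no computer search.
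\end{abstract}

\section{Introduction}

For a real symmetric matrix $A$ of order $n$, Aasen's algorithm \cite{aasen} computes
$$PAP^T=LTL^T.$$
Here $P$ is a permutation matrix, $T$ is symmetric tridiagonal, and $L$ is unit lower triangular with $Le_1=e_1$. Step $j$ forms the pivot column, which up to the order of its entries is $t_{j+1,j}(l_{j+1,j+1},\dots,l_{n,j+1})^T$. An entry of largest modulus is moved to the top by a symmetric interchange, and the multipliers are obtained on dividing by it. If the pivot column is zero, the multipliers are set to zero. Thus $|l_{ij}|\leqslant1$. The backward error bound for the method is proportional to the growth factor
$$\rho(A)=\frac{\max_{i,j}|t_{ij}|}{\max_{i,j}|a_{ij}|};$$
see \cite[Chapter 11]{higham}. We write $\rho_n$ for the supremum of $\rho(A)$ over nonzero real symmetric matrices of order $n$, in exact arithmetic.

Higham \cite{higham} gave the bound $4^{n-2}$ and asked whether it can be attained for $n\geqslant4$. Cheng \cite{cheng} attained it for $n=3$, and found growth $7.99$ for $n=4$ and $14.61$ for $n=5$ by direct search. Feng and Lu \cite{fenglu} proved $\rho_n\leqslant2^{n-1}$, and gave families whose growth tends to $8$ for $n=4$ and to $16$ for $n=5$. They also showed that their bound is not tight for $n\geqslant6$, without quantifying the gap, and gave a matrix of order $6$ with growth $24$. We know of no later improvement for $n=6$ or $n=7$. Exact values of this kind are scarce. For Gaussian elimination with complete pivoting they are known only up to order $4$, and the value conjectured for order $5$ is a root of a polynomial of degree $61$ \cite{ceu}.

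In this note we prove that
$$\rho_6=16+8\sqrt3,\qquad \rho_7=8+32\sqrt2,$$
and that the supremum $\rho_n$ is not attained for $4\leqslant n\leqslant7$. As a by-product we obtain $\rho_n\leqslant(2^{n+1}+24)/5$ for all $n\geqslant6$. Two devices are borrowed from \cite{fenglu}: slack variables that measure the distance from exact doubling, and examples in which a subdiagonal entry of $T$ tends to zero. The new ingredient is an exact reduction to a problem of order $n-3$, in which the multipliers range over the whole interval $[-1,1]$.

Section \ref{sec:T} gives this reduction and the basic inequalities for the reduced problem. Section \ref{sec:growth} solves the reduced problem in orders $3$ and $4$, and presents the main theorem and the extremal examples. Section \ref{sec:conclusion} concludes. Throughout, $\|\cdot\|$ is the largest modulus of an entry of a matrix or vector, $\mathbf 1$ is the vector of ones, and $x^+=\max(x,0)$. We absorb $P$ into $A$. Ties in the pivot search may be broken in any way.

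\section{Bounds on the last entry of \texorpdfstring{$T$}{T}}\label{sec:T}

Let $K$ be unit lower triangular of order $k$, let $S$ be symmetric tridiagonal of order $k$, and let $w\in\mathbb R^k$. Put
$$B=KSK^T,\qquad u=K^{-T}w,\qquad c=KSw=Bu,\qquad F=w^TSw=u^Tc .$$
We call the triple $(K,S,w)$ \emph{admissible} if $\|K\|,\|w\|,\|B\|,\|c\|\leqslant1$. Admissible triples form a compact set. Let $\mu_k$ be the maximum of $|F|$ on this set. We call a triple \emph{saturated} if all entries of $w$ and $c$ are $\pm1$.

\begin{lemma}\label{lem:reduce}
Let $n=k+3\geqslant4$.
\begin{enumerate}
\item[(a)] If $A=LTL^T$ has order $n$, with $L$ unit lower triangular, $Le_1=e_1$, $\|L\|\leqslant1$, $T$ symmetric tridiagonal and $\|A\|\leqslant1$, then $|t_{nn}|\leqslant4(1+\mu_k)$.
\item[(b)] Suppose that every admissible triple with $|F|=\mu_k$ is saturated. Then the inequality in (a) is strict for the factors computed by Aasen's algorithm.
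\item[(c)] We have $\rho_n\geqslant4(1+\mu_k)$, even if only indefinite matrices with no ties in the pivot search are allowed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $Le_1=e_1$, deleting the first row and column of all three matrices gives $A'=L'T'L'^T$, where
$$L'=\begin{pmatrix}K&0&0\\ y^T&1&0\\ x^T&-\lambda&1\end{pmatrix},\qquad
T'=\begin{pmatrix}S&\beta e_k&0\\ \beta e_k^T&*&*\\ 0&*&t_{nn}\end{pmatrix}.$$
After changing the sign of the last coordinate if necessary, $0\leqslant\lambda\leqslant1$. Let $\xi=(0,\dots,0,\lambda,1)^T$ and $w=(x+\lambda y)/(1+\lambda)$. Then $\xi^TL'=((1+\lambda)w^T,0,1)$. Hence the first $k$ entries of $A'\xi$ form the vector $(1+\lambda)KSw$, and
$$\xi^TA'\xi=(1+\lambda)^2w^TSw+t_{nn}.$$
Since $\|A'\xi\|\leqslant1+\lambda$, the triple $(K,S,w)$ is admissible. Since $|\xi^TA'\xi|\leqslant(1+\lambda)^2$, we get $|t_{nn}|\leqslant(1+\lambda)^2(1+|F|)\leqslant4(1+\mu_k)$.

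(b) Equality requires $\lambda=1$ and $|F|=\mu_k$, so $w$ and $c$ are vertices of the cube $[-1,1]^k$. As $w=(x+y)/2$, we have $x=y=w$. The first $k$ entries of the last two columns of $A'$ are then $c+\beta e_k$ and $c-\beta e_k$. Both vectors lie in the cube, so $t_{n-1,n-2}=\beta=0$. In this case the algorithm sets $l_{n,n-1}=0$, which contradicts $\lambda=1$.

(c) Take an admissible triple with $F=\mu_k$, replacing $S$ by $-S$ if necessary. With $G=1+F$, put
\begin{equation}\label{eq:embed}
L=\begin{pmatrix}1&0&0&0\\0&K&0&0\\0&-w^T&1&0\\0&-w^T&-1&1\end{pmatrix},\qquad
T=\begin{pmatrix}0&e_1^T&0&0\\e_1&S&0&0\\0&0&-G&-2G\\0&0&-2G&-4G\end{pmatrix}.
\end{equation}
Then
$$LTL^T=\begin{pmatrix}0&(Ke_1)^T&-w_1&-w_1\\Ke_1&B&-c&-c\\-w_1&-c^T&-1&-1\\-w_1&-c^T&-1&-1\end{pmatrix},$$
so $\|LTL^T\|=1$. For $0<\eta<1$, obtain $L_\eta$ from $L$ by multiplying the entries below the diagonal by $1-\eta$. Obtain $T_\eta$ from $T$ by replacing the zeros on the subdiagonal and superdiagonal by $\eta$. Apply the algorithm to $A_\eta=L_\eta T_\eta L_\eta^T$. By induction on the step, each pivot column is a nonzero multiple of the corresponding part of a column of $L_\eta$, so its first entry is strictly largest in modulus. The algorithm therefore makes no interchange and returns $L_\eta$ and $T_\eta$. The leading $2\times2$ minor of $A_\eta$ is $-1$, so $A_\eta$ is indefinite. Finally, $\rho(A_\eta)\geqslant4G/\|A_\eta\|\to4G$ as $\eta\to0^+$.
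\end{proof}

Write $z_{ij}=-K_{ij}$ for $i>j$. The equation $K^Tu=w$ reads
\begin{equation}\label{eq:u}
u_j=w_j+\sum_{i>j}z_{ij}u_i .
\end{equation}
Thus $|u_j|\leqslant2^{k-j}$ and $|F|\leqslant2^k-1$, and equality in the last bound forces the triple to be saturated. This will settle $k=1$ and $k=2$.

For $k\geqslant3$ we normalize the triple so that
\begin{equation}\label{eq:normal}
F\geqslant0,\qquad u_1,\dots,u_{k-1}\geqslant0,\qquad u_k=w_k=1 .
\end{equation}
First replace $S$ by $-S$ if $F<0$. Next pass to $(DKD,DSD,Dw)$, where $D$ is a diagonal sign matrix with $Du\geqslant0$. Finally, with $\Lambda=\operatorname{diag}(1,\dots,1,u_k)$, replace each $z_{kj}$ by $u_kz_{kj}$, replace $S$ by $\Lambda S\Lambda$, and replace $w_k$ by $1$. This last step turns $B$ and $c$ into $\Lambda B\Lambda$ and $\Lambda c$, and it preserves $F$ and $u_1,\dots,u_{k-1}$. So the new triple is admissible. If it is saturated, then $\Lambda=I$ and the original triple is saturated too.

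For a normalized triple and $j<k$, define
$$\delta_j=1+\sum_{i>j}u_i-u_j=(1-w_j)+\sum_{i>j}(1-z_{ij})u_i,\qquad \eps_j=w_j-z_{kj}.$$
Then
\begin{equation}\label{eq:eps}
|\eps_j|\leqslant\min(2,\delta_j),\qquad \delta_j-\eps_j=2(1-w_j)+\sum_{j<i<k}(1-z_{ij})u_i .
\end{equation}
Also put
$$v=(u_1,\dots,u_{k-2},0,0)^T,\qquad g=K^{-1}Bv=SK^Tv .$$
Since $S$ is tridiagonal, $g_k=0$.

\begin{lemma}\label{lem:basic}
Let $k\geqslant3$, and let a normalized admissible triple satisfy $F\geqslant1+f$. Put $\sigma=u_1+\dots+u_{k-1}-f$. Then
\begin{gather}
\sum_{j<k}2^{j-1}\delta_j+\sigma=2^k-2-f,\qquad 0\leqslant\sum_{j\leqslant k}u_j(1-c_j)\leqslant\sigma,\label{eq:budget}\\
c_i-3\leqslant(Bv)_i\leqslant4,\qquad 1\leqslant i\leqslant k,\label{eq:Bv}\\
\sum_{j<k}\eps_jg_j=\sum_{j\leqslant k-2}u_j(c_j+b_{kj})\geqslant f-4+2\delta_{k-1},\label{eq:R}\\
W:=v^TBv\leqslant f+u_{k-1}^2+2\sigma.\label{eq:W}
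\end{gather}
If moreover $\sigma=0$, all $u_j$ are positive, and $\eps_j=\delta_j$ for all $j<k$, then $F=1+f$ and $w=c=\mathbf 1$.
\end{lemma}

\begin{proof}
The sums $U_j=1+\sum_{i\geqslant j}u_i$ satisfy $U_k=2$ and $U_j=2U_{j+1}-\delta_j$. This gives the first part of \eqref{eq:budget}. The second part follows from
$$F=1+f+\sigma-\sum_ju_j(1-c_j).$$
Let $m=u_{k-1}=2-\delta_{k-1}$. Since $Bv=c-mBe_{k-1}-Be_k$, we have
\begin{equation}\label{eq:Bv2}
|(Bv)_i-c_i|\leqslant m+1\leqslant3,
\end{equation}
which gives \eqref{eq:Bv}. Next, $v^Tc=(Bv)^Tu=g^Tw$ and $(Bv)_k=(Kg)_k$. As $g_k=0$, both sums in \eqref{eq:R} equal $v^Tc+(Bv)_k$. By \eqref{eq:Bv2} this is at least
$$(F-mc_{k-1}-c_k)+(c_k-m-1)\geqslant f-2m,$$
which proves \eqref{eq:R}. Finally, $v^Tc\leqslant f+\sigma-m$, so by \eqref{eq:Bv2},
$$W=v^Tc-m(Bv)_{k-1}-(Bv)_k\leqslant f+\sigma+m^2+m(1-c_{k-1})+(1-c_k).$$
Now \eqref{eq:budget} gives \eqref{eq:W}. The last assertion follows from \eqref{eq:eps}, \eqref{eq:budget} and the formula for $F$ above.
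\end{proof}

\section{Worst-case growth factor of Aasen's algorithm}\label{sec:growth}

Lemma \ref{lem:basic} gives at once a bound for every $k\geqslant3$. Take a normalized triple with $F=\mu_k$, and let $f=\mu_k-1$. Forward substitution in $Kg=Bv$ gives $|g_j|\leqslant4\cdot2^{j-1}$. So \eqref{eq:R} and \eqref{eq:budget} yield $f-4\leqslant4(2^k-2-f)$, that is,
\begin{equation}\label{eq:general}
4(1+\mu_k)\leqslant\frac{2^{k+4}+24}{5}.
\end{equation}
For $k=3$ and $k=4$ we can find the exact maximum.

\begin{lemma}\label{lem:three}
An admissible triple of order $3$ has $|F|\leqslant3+2\sqrt3$. If equality holds, the triple is saturated.
\end{lemma}

\begin{proof}
Normalize the triple, and suppose that $F\geqslant1+f$ with $f=2+2\sqrt3$. Then
$$\delta_1+2\delta_2+\sigma=4-2\sqrt3,\qquad u_1=f+\sigma-u_2\geqslant2\sqrt3+\sigma .$$
Since $v=u_1e_1$ and $g_1=(Bv)_1$, inequality \eqref{eq:W} gives
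$$u_1g_1\leqslant6+2\sqrt3+2\sigma\leqslant(1+\sqrt3)u_1 .$$
By \eqref{eq:Bv} and \eqref{eq:budget}, $g_1\geqslant-2-\sigma/u_1>-2.2$. Thus $|g_1|\leqslant1+\sqrt3$, and $|g_2|=|z_{21}g_1+(Bv)_2|\leqslant5+\sqrt3$. Now \eqref{eq:R} gives
\begin{align*}
2\sqrt3-2+2\delta_2&\leqslant\eps_1g_1+\eps_2g_2\leqslant(1+\sqrt3)\delta_1+(5+\sqrt3)\delta_2\\
&=2\sqrt3-2-(1+\sqrt3)\sigma+(3-\sqrt3)\delta_2 .
\end{align*}
As $3-\sqrt3<2$, we must have $\sigma=\delta_2=0$ and $\eps_1g_1=(1+\sqrt3)\delta_1>0$. Since $g_1>-2.2$, this forces $\eps_1=\delta_1$. The last assertion of Lemma \ref{lem:basic} completes the proof.
\end{proof}

\begin{lemma}\label{lem:four}
An admissible triple of order $4$ has $|F|\leqslant1+8\sqrt2$. If equality holds, the triple is saturated.
\end{lemma}

\begin{proof}
Normalize the triple, and suppose that $F\geqslant1+f$ with $f=8\sqrt2$. We compare it with the values taken by the extremal example,
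\begin{align*}
\bar u_1&=4\sqrt2=5.6568\ldots,&\bar u_2&=4\sqrt2-2=3.6568\ldots,\\
\bar g_1&=3\sqrt2-1=3.2426\ldots,&\bar g_2&=1+\sqrt2=2.4142\ldots,\\
\kappa&=6-4\sqrt2=0.3431\ldots,&\bar\theta&=\bar u_2/2=1.8284\ldots.
\end{align*}
They satisfy
\begin{align}
2\bar g_1+\kappa\bar g_2&=\bar u_1(4-\bar g_1)+(2-\kappa)\bar\theta=f-4,\label{eq:id1}\\
2\bar g_1+\bar u_2\bar g_2&=\bar u_1(\bar g_1+\bar\theta)-\bar u_2^2=f+4.\label{eq:id2}
\end{align}
All decimals below are rounded in the safe direction. By \eqref{eq:budget},
\begin{equation}\label{eq:budget4}
\delta_1+2\delta_2+4\delta_3+\sigma=2+2\kappa<2.687 .
\end{equation}
We have $u_3=2-\delta_3$, $u_2=4-\delta_2-\delta_3$ and $u_1-u_2=4-\delta_1-\delta_3$. Hence
$$u_3>1,\qquad u_1>5.31,\qquad u_1>u_2>\delta_1+\sigma .$$
Put $a=z_{21}$ and $h=u_1-au_2=w_1+z_{31}u_3+z_{41}$. Since $(1-a)u_2\leqslant\delta_1$, we have $0<a\leqslant1$ and $0<u_1-u_2\leqslant h\leqslant4$. From $Kg=Bv$ and $K^Tv=(h,u_2,0,0)^T$,
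$$g_1=(Bv)_1,\qquad g_2=ag_1+(Bv)_2,\qquad W=hg_1+u_2g_2 .$$
Let $q=K^{-1}Be_2=S(-a,1,0,0)^T$. Then $q_1=b_{12}$, $q_2=b_{22}+ab_{12}$, $q_4=0$ and $g_3=u_2q_3$. Since $c_2=w^Tq$ and $b_{i2}=(Kq)_i$,
\begin{align}
c_2+b_{32}&=(w_1-z_{31})q_1+(w_2-z_{32})q_2+(1+w_3)q_3,\label{eq:q3}\\
c_2+b_{42}&=\eps_1q_1+\eps_2q_2+\eps_3q_3.\label{eq:q4}
\end{align}

\emph{Step 1: rough bounds.}
Let $M=2+2\kappa-\eps_1^+$. As $u_3>1$ and $\eps_1^+\leqslant1-z_{41}$, the definition of $\delta_j$ gives $|w_1-z_{31}|\leqslant\delta_1-\eps_1^+$ and $|w_2-z_{32}|\leqslant\delta_2$. Also $|q_1|\leqslant1$, $|q_2|\leqslant2$ and $1+w_3\geqslant u_3$. So by \eqref{eq:q3} and \eqref{eq:budget4},
\begin{equation}\label{eq:g3}
|g_3|\leqslant4|q_3|\leqslant4\,\frac{2+M-4\delta_3}{2-\delta_3}\leqslant4+2M<10 .
\end{equation}

Next we show that $|g_2|\leqslant5$. By \eqref{eq:budget}, $(1-c_1)+(1-c_2)\leqslant\sigma/u_2\leqslant1$. Thus \eqref{eq:Bv} gives $g_2\geqslant c_1+c_2-6\geqslant-5$. If $g_1\leqslant1$, then \eqref{eq:Bv} also gives $g_2\leqslant5$. If $g_1>1$, then by \eqref{eq:W} and \eqref{eq:budget4},
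$$u_2(g_2-5)\leqslant W-h-5u_2\leqslant f-20+2\sigma+\delta_1+5\delta_2+6\delta_3<0 .$$

Inserting these bounds into \eqref{eq:R} and using $2\delta_2+4\delta_3\leqslant2+2\kappa-|\eps_1|$, we obtain
$$\eps_1g_1-2.5|\eps_1|\geqslant f-4-2.5(2+2\kappa)>0.59 .$$
Here $|\eps_1|\leqslant2$ and $-2.51<-2-\sigma/u_1\leqslant g_1\leqslant4$. So $\eps_1$ must be positive, and
\begin{equation}\label{eq:rough}
g_1>2.79,\qquad \eps_1>0.39,\qquad \delta_2+2\delta_3<1.15,\qquad u_2>2.85 .
\end{equation}

\emph{Step 2: a lower bound on $g_1$.}
Introduce the nonnegative quantities
$$\nu_0=2-\eps_1,\qquad \nu_1=\delta_1-\eps_1,\qquad \nu_2=\delta_2-\eps_2^+,$$
$$\tau=0.6\nu_0+\sigma+\nu_1+2.4\nu_2+1.4\delta_3 .$$
Our aim is to prove that $\tau=0$. Put $\gamma=g_1-\bar g_1$ and $d=(\sigma+\nu_1-\nu_0)/2$. Then \eqref{eq:budget4} and \eqref{eq:W} give
\begin{equation}\label{eq:local}
\begin{gathered}
\eps_2^+=\kappa-d-\nu_2-2\delta_3,\qquad u_2=\bar u_2+d+\delta_3,\qquad u_1=\bar u_1+\sigma-d,\\
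h\geqslant2+\sigma-2d-\delta_3,\qquad W\leqslant f+4+2\sigma-3\delta_3 .
\end{gathered}
\end{equation}
As $M=2\kappa+\nu_0$ and $2\delta_3<1.15$, it follows from \eqref{eq:R} and \eqref{eq:g3} that
\begin{equation}\label{eq:R12}
\eps_1g_1+\eps_2g_2\geqslant f-4-3.38\delta_3-1.15\nu_0 .
\end{equation}

Let $r=\eps_2^+/u_2$. We claim that
\begin{equation}\label{eq:claim}
\eps_2g_2\leqslant\eps_2^+\bar g_2-rh\gamma+0.2(\sigma+\nu_1)+0.25\nu_0 .
\end{equation}
Suppose first that $\eps_2\geqslant0$. Then $\eps_2(g_2-\bar g_2)+rh\gamma=r(W-h\bar g_1-u_2\bar g_2)$. By \eqref{eq:id2} and \eqref{eq:local},
$$W-h\bar g_1-u_2\bar g_2\leqslant(2-\bar g_1)\sigma+(2\bar g_1-\bar g_2)d+(\bar g_1-\bar g_2-3)\delta_3\leqslant4.08\,d^+ .$$
If $d\leqslant0$, the claim follows. If $d>0$, then \eqref{eq:local} gives $r\leqslant\kappa/\bar u_2<0.094$, and the claim follows from $d\leqslant(\sigma+\nu_1)/2$.

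Suppose now that $\eps_2<0$, so that $r=0$. By \eqref{eq:eps} and \eqref{eq:budget}, $a\geqslant1-\nu_1/u_2$ and $c_2\geqslant1-\sigma/u_2$. So \eqref{eq:Bv}, \eqref{eq:rough} and \eqref{eq:budget4} give
$$g_2\geqslant2.79a+c_2-3\geqslant0.79-\nu_1-\sigma\geqslant2|\eps_2|-\nu_0 .$$
Hence $\eps_2g_2\leqslant|\eps_2|(\nu_0-2|\eps_2|)\leqslant\nu_0^2/8\leqslant\nu_0/4$. This proves \eqref{eq:claim}.

Let $p=\eps_1-rh$. Combining \eqref{eq:R12}, \eqref{eq:claim} and \eqref{eq:id1},
\begin{equation}\label{eq:pgamma}
p\gamma\geqslant\bar g_1\nu_0+\bar g_2(d+\nu_2+2\delta_3)-0.2(\sigma+\nu_1)-1.4\nu_0-3.38\delta_3\geqslant\tau .
\end{equation}
By \eqref{eq:rough}, $r<1/2$ and $\gamma>-0.46$. Thus $-\nu_0<p\leqslant2$. If $p\leqslant0$, then $\nu_0>0$ and $p\gamma\leqslant0.46\nu_0<\tau$, contrary to \eqref{eq:pgamma}. Therefore
\begin{equation}\label{eq:lower}
p>0,\qquad \gamma\geqslant\tau/2 .
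\end{equation}

\emph{Step 3: an upper bound on $g_1$.}
The identity in \eqref{eq:R}, together with \eqref{eq:q4} and $g_3=u_2q_3$, gives
\begin{equation}\label{eq:split}
\eps_1g_1+\eps_2g_2=u_1(c_1+b_{41})+u_2(\eps_1q_1+\eps_2q_2).
\end{equation}
We bound the two terms on the right. Since $g_1=c_1-u_3b_{31}-b_{41}$,
$$c_1+b_{41}=2c_1-u_3b_{31}-g_1\leqslant4-\bar g_1-\gamma-\delta_3 .$$
As $5.31<u_1\leqslant\bar u_1+(\sigma+\nu_0)/2$, we get
\begin{equation}\label{eq:first}
u_1(c_1+b_{41})\leqslant\bar u_1(4-\bar g_1)+0.38(\sigma+\nu_0)-5.31(\gamma+\delta_3).
\end{equation}

For the second term, let $\theta=(W+u_2^2)/u_1-g_1$. From $W=u_1g_1+u_2(u_1b_{12}+u_2b_{22})$ we find $u_2b_{12}=\theta-u_2^2(1+b_{22})/u_1$. Therefore
\begin{align}
u_2(\eps_1q_1+\eps_2q_2)&=(\eps_1+a\eps_2)\theta-\eps_2u_2-\frac{u_2}{u_1}(1+b_{22})(\eps_1u_2-\eps_2h)\notag\\
&\leqslant(\eps_1+a\eps_2)\theta-\eps_2u_2,\label{eq:theta}
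\end{align}
because $b_{22}\geqslant-1$ and $\eps_1u_2-\eps_2h\geqslant pu_2>0$. By \eqref{eq:id2}, \eqref{eq:local} and $u_2\leqslant4$,
\begin{align*}
u_1(\theta-\bar\theta+\gamma)&=W+u_2^2-(\bar g_1+\bar\theta)u_1\\
&\leqslant2\sigma-3\delta_3+(u_2+\bar u_2)(d+\delta_3)-(\bar g_1+\bar\theta)(\sigma-d)\\
&\leqslant3.3\sigma+6.37\nu_1+4.66\delta_3 .
\end{align*}
Dividing by $u_1>5.31$ and using \eqref{eq:lower}, we obtain
$$\theta\leqslant\bar\theta+\psi,\qquad \psi:=0.13\sigma+0.7\nu_1+0.18\delta_3 .$$

We also have
$$0\leqslant\eps_1+a\eps_2\leqslant\eps_1+\eps_2^+\leqslant2+\kappa<2.35 .$$
The upper bound comes from \eqref{eq:budget4} and $\eps_1\leqslant2$. The lower bound needs proof only when $\eps_2<0$. In that case $p=\eps_1$, and $|\eps_2|\leqslant\nu_2\leqslant p\gamma\leqslant\eps_1$ by \eqref{eq:pgamma} and $\gamma\leqslant4-\bar g_1<1$.

Since $2\bar\theta-\nu_0/2\leqslant u_2\leqslant4$ and $\eps_2^+<1.15$, for either sign of $\eps_2$ we have
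$$-\eps_2u_2\leqslant-2\bar\theta\eps_2^++0.58\nu_0+4\nu_2 .$$
Inserting these estimates into \eqref{eq:theta} and using \eqref{eq:local},
\begin{align}
u_2(\eps_1q_1+\eps_2q_2)&\leqslant(2-\nu_0-\eps_2^+)\bar\theta+2.35\psi+0.58\nu_0+4\nu_2\notag\\
&\leqslant(2-\kappa)\bar\theta+1.22\sigma+2.56\nu_1+5.83\nu_2+4.08\delta_3-2.16\nu_0.\label{eq:second}
\end{align}
Now substitute \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:split}, and compare with \eqref{eq:R12}. The constant terms cancel by \eqref{eq:id1}, leaving
$$5.31\gamma\leqslant1.6\sigma+2.56\nu_1+5.83\nu_2+2.15\delta_3-0.63\nu_0\leqslant2.56\tau .$$
But $5.31\gamma\geqslant2.65\tau$ by \eqref{eq:lower}. Hence $\tau=0$. It follows that $\sigma=0$, $\eps_1=\delta_1=2$, $\eps_2=\delta_2=\kappa$ and $\eps_3=\delta_3=0$. The last assertion of Lemma \ref{lem:basic} completes the proof.
\end{proof}

These bounds lead to our main result.

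\begin{theorem}\label{thm:main}
For Aasen's algorithm on real symmetric matrices in exact arithmetic,
$$\rho_6=16+8\sqrt3,\qquad \rho_7=8+32\sqrt2 .$$
Both values are approached by indefinite matrices with no ties in the pivot search. With zero multipliers for a zero pivot column, neither value is attained, and neither are $\rho_4=8$ and $\rho_5=16$. Moreover, $\rho_n\leqslant(2^{n+1}+24)/5$ for every $n\geqslant6$.
\end{theorem}

\begin{proof}
The bound after \eqref{eq:u}, Lemmas \ref{lem:three} and \ref{lem:four}, and the examples below show that
$$\mu_1=1,\qquad \mu_2=3,\qquad \mu_3=3+2\sqrt3,\qquad \mu_4=1+8\sqrt2 .$$
They also show that all maximizing triples in these orders are saturated. Lemma \ref{lem:reduce}(c) gives the lower bounds on $\rho_4,\dots,\rho_7$.

For the upper bounds, scale $A$ so that $\|A\|=1$. By \cite[Lemma 2.1]{fenglu}, the computed $T$ satisfies $|t_{i,i-1}|\leqslant2^{i-2}$ for $i\geqslant2$ and $|t_{ii}|\leqslant4$ for $i\leqslant3$. These entries are strictly below the stated values. For $i\geqslant4$, Lemma \ref{lem:reduce}(a) applied to the leading submatrices of order $i$ gives $|t_{ii}|\leqslant4(1+\mu_{i-3})$. If $4\leqslant n\leqslant7$, this is less than $4(1+\mu_{n-3})$ for $i<n$, and Lemma \ref{lem:reduce}(b) makes the inequality strict for $i=n$. For general $n\geqslant6$, use \eqref{eq:general} for $i\geqslant6$ and $|t_{ii}|\leqslant16$ for $i\leqslant5$.
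\end{proof}

It remains to give the examples. In each of them $w=c=\mathbf 1$, so that $F$ is the sum of the entries of $S$. Formula \eqref{eq:embed} and the perturbation following it turn each triple into a family of matrices of order $n=k+3$ whose growth tends to $4(1+F)$.

For $n=4$ take $K=S=(1)$, so that $F=1$. For $n=5$ take
$$K=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad S=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&-1\end{pmatrix},$$
so that $F=3$. These recover the limits $8$ and $16$ of \cite{fenglu}.

For $n=6$ take
$$K=\begin{pmatrix}1&&\\-1&1&\\3-2\sqrt3&-1&1\end{pmatrix},\qquad
S=\frac16\begin{pmatrix}3+\sqrt3&3-\sqrt3&\\3-\sqrt3&9-3\sqrt3&4\sqrt3\\&4\sqrt3&8\sqrt3\end{pmatrix}.$$
Then
$$B=\begin{pmatrix}(3+\sqrt3)/6&-1/\sqrt3&-1/\sqrt3\\-1/\sqrt3&1&1\\-1/\sqrt3&1&1\end{pmatrix},\qquad
S\mathbf 1=\begin{pmatrix}1\\2\\2\sqrt3\end{pmatrix},\qquad KS\mathbf 1=\mathbf 1 .$$
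The triple is admissible, and $F=3+2\sqrt3$.

For $n=7$ take
$$K=\begin{pmatrix}1&&&\\-1&1&&\\-1&-1&1&\\1&5-4\sqrt2&-1&1\end{pmatrix},\qquad
S=\begin{pmatrix}1/4&3/4&&\\3/4&1/4&1&\\&1&1&2\\&&2&8\sqrt2-8\end{pmatrix}.$$
Then
$$B=\begin{pmatrix}1/4&1/2&-1&4-3\sqrt2\\1/2&-1&1&2\sqrt2-3\\-1&1&1&1\\4-3\sqrt2&2\sqrt2-3&1&1\end{pmatrix},\qquad
S\mathbf 1=\begin{pmatrix}1\\2\\4\\8\sqrt2-6\end{pmatrix},\qquad KS\mathbf 1=\mathbf 1 .$$
The triple is admissible, and $F=1+8\sqrt2$.

In the example of order $6$ in \cite{fenglu}, every multiplier outside the first column is $\pm1$. Each of our last two triples has exactly one multiplier strictly between $-1$ and $1$.

\section{Conclusion}\label{sec:conclusion}

For $n=3,4,5,6,7$, the worst-case growth factors of Aasen's algorithm on real symmetric matrices are
$$4,\qquad 8,\qquad 16,\qquad 16+8\sqrt3,\qquad 8+32\sqrt2 .$$
The last two show exactly how far the bound $2^{n-1}$ can be lowered in the first two dimensions where it is not tight. With the usual treatment of a zero pivot column, only the first of the five values is attained by a matrix. The reduction of Lemma \ref{lem:reduce} holds for every $n\geqslant4$, but we have not determined $\mu_k$ for $k\geqslant5$. We make no claim that the bound $(2^{n+1}+24)/5$ has the right order of magnitude for large $n$.

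\end{document}
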